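\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hb}{\bar h}
\newcommand{\hm}{h_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\seeproof}[1]{\noindent\emph{Proof:} See Appendix \ref{#1}.\hfill$\square$\medskip}

\title{An Exact Speed Limit for GAN Training Dynamics\\ over All Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nie and Patel traced the slow local convergence of generative adversarial networks (GANs) to two features of the Jacobian, the \emph{Phase Factor} and the \emph{Conditioning Factor}, and proposed the regularizer JARE to suppress both. We determine how fast training can become when the discriminator is chosen as well as possible. Over discriminators of every size, the best local rate of simultaneous gradient descent is exactly \emph{twice the harmonic mean} $\hb$ of the eigenvalues of an information matrix of the generator. For the vanilla GAN this matrix is half the Fisher information. An explicit discriminator attains the limit and removes both factors with no Jacobian regularization. For a generator with $m$ parameters, its rate is between $2$ and $2m$ times the rate $\hm$ of a discriminator that is trained to optimality. We then show that the optimal number of iterations at step size $\eta$ is $\Theta\big(\eta^{-1}(\hm^{-1}+\hb^{-1}\log\frac1\epsilon)\big)$. Finally, we find the exact trade-off between rate and minibatch noise over all regularization matrices. At the discriminator size that JARE's requirement forces, plain gradient descent with our discriminator attains this trade-off as $\eta\to0$.
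\end{abstract}

\section{INTRODUCTION}

A GAN \citep{goodfellow} trains a generator against a discriminator, in the simplest case by simultaneous gradient descent (SimGD). Near an equilibrium, the speed of SimGD is governed by a Jacobian with two blocks: an interaction block $P$ and a discriminator curvature block $Q$. \citet{nie} showed that training is slow if this Jacobian has eigenvalues close to the imaginary axis (the Phase Factor) or of very different sizes (the Conditioning Factor). They suggested, with an example, that a change of discriminator does not easily cure both. They listed three requirements for SimGD to converge well: $Q$ should be well-conditioned, $P^TP$ should be well-conditioned, and the two should match. Their Jacobian regularization, JARE, keeps only the second requirement.

This leaves open how much can be gained. The generator is dictated by the task, but the discriminator is only a training device, and we may choose its size, its features and its learning rate. Existing rates describe a given discriminator, and existing lower bounds exhibit a hard game within a class. Neither says what the \emph{best} discriminator achieves for a given generator.

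In this work we answer that question. The blocks $P$ and $Q$ are tied together by a Cram\'er--Rao inequality, which involves an information matrix $H$ of the generator. We turn this inequality into a speed limit, $2m/\tr H^{-1}$, that holds for discriminators of every size, and we construct a discriminator with $m$ parameters that attains it. For Gaussian data with covariance $S$, the optimal rate is the reciprocal of the \emph{average} eigenvalue of $S$, whereas a fully trained discriminator is held back by the \emph{largest} one. We also determine the optimal iteration count up to absolute constants, and show that a well-conditioned $P^TP$ can cost a factor of order $m$ in rate. Lastly, we compare all regularization matrices, including that of JARE, at an equal level of minibatch noise.

\section{RELATED WORK}

\paragraph{Local convergence of GANs.}
\citet{nagarajan}, \citet{mescheder17,mescheder18}, \citet{liang} and \citet{nie} analyze the Jacobian of a given GAN. \citet{heusel} and \citet{fiez} study discriminators that learn faster than the generator. \citet{mescheder18} found the critically damped gradient penalty for the one-parameter Dirac-GAN, which is an instance of our optimum with $m=1$. \citet{becker} study how hyperparameters affect the local rate of a kernel discriminator. \citet{bond} show in a solvable model that the alignment of eigenspaces affects stability. We are not aware of an earlier determination of the best rate over all discriminators.

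\paragraph{Lower bounds for games.}
Worst-case bounds are known for classes of games defined by condition numbers or spectral regions \citep{ibrahim,azizian,salim,kovalev,podlipnova}. They state that \emph{some} game in the class is hard. Our bounds hold for \emph{each} generator and \emph{every} discriminator, and they are sharp for each generator.

\paragraph{Rotation that averages curvature.}
\citet{lelievre} showed that an antisymmetric drift can raise the rate of a linear diffusion from the smallest curvature to the arithmetic mean of the curvatures. We borrow from them the use of a basis in which a symmetric matrix has constant diagonal. \citet{wang} found a related averaging in min-max games whose symmetric part is small. \citet{freitas} optimized the decay rate of linear oscillators over the damping matrix. In our problem the damping is bounded below by $H^{-1}$, and the number of auxiliary variables is unrestricted. It is known that Jacobians of our form have at most $2m$ nonreal eigenvalues \citep{benzi}. Our proof needs, in addition, a bound on where the real ones lie.

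\paragraph{Information and adversarial estimation.}
\citet{kaji} relate rich discriminators to statistical efficiency, and \citet{arbel} use dual formulas for information matrices like the one below. \citet{kobayashi} prove Fisher-information speed limits of a different kind, on information acquisition in stochastic learning. Our noise bound uses the classical fact that the long-run covariance of linear stochastic approximation does not depend on its gain \citep[cf.][]{polyak}.

\section{BACKGROUND}\label{sec:back}

\subsection{THE JACOBIAN OF A GAN}

Let $\phi\in\R^m$ and $\theta\in\R^n$ be the parameters of the generator and the discriminator. The game is
\[
\min_\phi\max_\theta\ \E_{x\sim P_r}[g_1(D_\theta(x))]+\E_{z\sim P_0}[g_2(D_\theta(G_\phi(z)))].
\]
The discriminator may also pay a gradient penalty $\frac\omega2\E_{P_r}\|\nabla_xD_\theta\|^2$ with a fixed weight $\omega\ge0$. We keep the two assumptions of \citet{nie}.

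\begin{assumption}
At the equilibrium $(\phi^*,\theta^*)$, the generated distribution is $P_r$, and $D_{\theta^*}$ vanishes near the support of $P_r$.
\end{assumption}

\begin{assumption}
$a\triangleq-g_1''(0)-g_2''(0)>0$ and $g_1'(0)=-g_2'(0)\ne0$.
\end{assumption}

The vanilla loss has $a=\frac12$ and $g_2'(0)=-\frac12$. Call $\psi(x)\triangleq\nabla_\theta D_{\theta^*}(x)\in\R^n$ the \emph{features} of the discriminator. For scalar functions $u,\tilde u$ of $x$, put
\[
\langle u,\tilde u\rangle\triangleq a\,\E_{P_r}[u\tilde u]+\omega\,\E_{P_r}[\nabla u^T\nabla\tilde u],
\qquad
\ell_i(u)\triangleq g_2'(0)\,\E_{z}\big[\partial_{\phi_i}G_{\phi^*}(z)^T\,\nabla u(G_{\phi^*}(z))\big].
\]
By Lemma 3 of \citet{nie}, with the penalty term from \citet{mescheder18}, SimGD with step size $\eta$ linearizes to $w^{(k+1)}=(I+\eta A)w^{(k)}$. Here $w=(\phi-\phi^*,\theta-\theta^*)$ and
\begin{equation}\label{eq:A}
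A=\begin{bmatrix}0&-P\\P^T&Q\end{bmatrix},\qquad P_{ij}=\ell_i(\psi_j),\qquad Q_{jk}=-\langle\psi_j,\psi_k\rangle .
\end{equation}
As in their analysis, all our results concern the linearized dynamics.

We measure speed by the rate $\alpha$, the spectral radius $\rho$ and the iteration count $N(\epsilon)$:
\[
\alpha\triangleq-\max_i\re\lambda_i(A),\qquad
\rho\triangleq\max_i|1+\eta\lambda_i(A)|,\qquad
N(\epsilon)\triangleq\min\{k:\|(I+\eta A)^k\|\le\epsilon\}.
\]
The Phase Factor is measured by $\zeta\triangleq\max_i|\im\lambda_i/\re\lambda_i|$, and the Conditioning Factor by $\tau\triangleq\max_i|\lambda_i|/\min_i|\lambda_i|$.

\subsection{DESIGNS AND THE INFORMATION MATRIX}

Suppose that $\E\|\nabla_\phi G_{\phi^*}\|^2<\infty$. Fix any linear space $\cF$ of smooth functions $u$ with $u,\nabla u\in L^2(P_r)$, for instance the space of all such functions. A \emph{design} consists of a size $n$, features $\psi_1,\dots,\psi_n\in\cF$, and an $n\times n$ matrix $R\succeq0$ that represents any further penalty on the discriminator. Its Jacobian is \eqref{eq:A} with
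\[
Q=-M,\qquad M\triangleq\big(\langle\psi_j,\psi_k\rangle\big)_{jk}+R .
\]
Every design is realized by $D_\theta=\theta^T\psi$ with the penalty $\frac12\theta^TR\theta$. Several common training rules are designs in other coordinates.

\begin{lemma}\label{lem:rules}
After a linear change of variables, each of the following rules linearizes to SimGD for some design, with the same generator step size $\eta$:
\begin{itemize}
\item[(a)] a separate learning rate, or a positive definite preconditioner, for the discriminator;
\item[(b)] only regularizing the discriminator, or only regularizing the generator, as defined by \citet{nie};
\item[(c)] alternating updates with any fixed number of discriminator steps of size $\eta_D$, where $\eta_D\|M\|<2$.
\end{itemize}
\end{lemma}
\seeproof{app:rules}

\begin{assumption}\label{as:H}
The functionals $\ell_1,\dots,\ell_m$ are linearly independent on $\cF$ and bounded with respect to $\langle\cdot,\cdot\rangle$.
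\end{assumption}

Independence costs nothing. If $\sum_iy_i\ell_i=0$, then no design moves the generator in the direction $y$, and that direction can be dropped. Let $r_1,\dots,r_m$ be the Riesz representers of the $\ell_i$ in the Hilbert space obtained by completing $\cF$. We define the \emph{information matrix}, its smallest eigenvalue and the harmonic mean of its eigenvalues by
\[
H\triangleq\big(\langle r_i,r_j\rangle\big)_{ij}\succ0,\qquad \hm\triangleq\lambda_{\min}(H),\qquad \hb\triangleq\frac{m}{\tr H^{-1}} .
\]
Thus $\hm\le\hb\le m\hm$. Two cases are of particular interest.
\begin{itemize}
\item \emph{The Fisher case.} Let $\omega=0$, and let the generator have a density $p_\phi$ with score $s=\nabla_\phi\log p_{\phi^*}$ and Fisher information $F=\E[ss^T]$. Assume $s_i\in\cF$ and the usual identities $\E s=0$ and $\ell_i(u)=g_2'(0)\E[s_iu]$. Then $r=g_2'(0)s/a$, so
\[
H=cF,\qquad c\triangleq g_2'(0)^2/a .
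\]
For the vanilla GAN, $c=\frac12$.
\item \emph{Gradient penalties.} If $\omega>0$, boundedness follows from the Cauchy--Schwarz inequality, and $H\preceq\frac{g_2'(0)^2}{\omega}\big(\E[\partial_{\phi_i}G^T\partial_{\phi_j}G]\big)_{ij}$. No density is needed, so generators supported on a manifold are covered.
\end{itemize}

\begin{lemma}\label{lem:CR}
Every design satisfies $M\succeq P^TH^{-1}P$. Conversely, for any $P\in\R^{m\times m}$, the features $\psi=P^TH^{-1}r$ have interaction block $P$ and Gram matrix $P^TH^{-1}P$. If some $r_i\notin\cF$, there are features in $\cF$ with the same $P$ and an arbitrarily close Gram matrix.
\end{lemma}
\seeproof{app:CR}

The natural baseline is a discriminator that spans the $r_i$ and is trained to optimality after every generator step. It gives the linearized update $\phi\leftarrow\phi-\eta H(\phi-\phi^*)$, whose rate is $\hm$.

\section{A SIMPLE GAN EXAMPLE}\label{sec:simple}

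Take the vanilla loss with $\omega=0$, data $x\sim\mathcal N(v,S)$ in $\R^m$, and the generator $G_\phi(z)=\phi+z$ with $z\sim\mathcal N(0,S)$. Then $H=\frac12S^{-1}$. The example of \citet{nie} has $S=\sigma^2I$ and $\psi(x)=x$. Our constructions use an exact condition under which $Q$ matches $P$.

\begin{lemma}\label{lem:match}
If $n=m$ and $Q=-(P+P^T)$, then the eigenvalues of $A$ are those of $-P$, each taken twice.
\end{lemma}
\seeproof{app:match}

\begin{theorem}\label{thm:example}
Write $y=x-v$ and $y_0=0$, and let $R=0$.
\begin{itemize}
\item[(a)] If $S=\sigma^2I$ and $\psi=-2y/\sigma^2$, then every eigenvalue of $A$ equals $-1/\sigma^2$.
\item[(b)] If $S=\sigma^2(I+\mathbf 1\mathbf 1^T)$ and $\psi_j=(y_{j-1}-y_j)/\sigma^2$, then every eigenvalue of $A$ equals $-1/(2\sigma^2)=-(m+1)\hm$. Both $Q$ and $P^TP$ have condition number $\Theta(m^2)$.
\end{itemize}
In both cases $\zeta=0$ and $\tau=1$.
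\end{theorem}
\seeproof{app:example}

For the values $m=2$, $\sigma^2=0.04$ and $\|v\|=4$ used by \citet{nie}, their eigenvalue formulas give the rate $0.01$ for SimGD and $0.52$ for JARE with $\gamma=10$. Part (a) gives $25$. In part (b), a discriminator that compares neighboring coordinates has $m+1$ times the rate of a fully trained one. It removes both factors even though $Q$ and $P^TP$ are ill-conditioned.

The unknown mean $v$ is not needed to run these designs. One may center the features at the current value of $\phi$ and hold the center fixed when differentiating. The update vanishes at the equilibrium for every center, so by the chain rule the Jacobian is unchanged.

In both parts the rate is $m/\tr S$. We show next that no discriminator does better.

\section{THE SPEED LIMIT FOR GENERAL GANS}\label{sec:general}

\subsection{THE OPTIMAL RATE}

Assumptions 1--3 are in force from now on.

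\begin{theorem}\label{thm:limit}
For every design, of any size $n$, the Jacobian $A$ has an eigenvalue $\lambda$ with $|\lambda|\le2\hb$ and a corresponding eigenvector whose generator component is nonzero. Hence
\[
\alpha\le2\hb=\frac{2m}{\tr H^{-1}},\qquad\text{and}\qquad\rho\ge1-2\eta\hb\quad\text{for every }\eta>0 .
\]
Moreover, if $A$ is invertible, then $n\ge m$ and some $2m$ eigenvalues of $A$, counted with multiplicity, satisfy
\begin{equation}\label{eq:sum}
-\sum_{i=1}^{2m}\frac1{\lambda_i}\ \ge\ \tr H^{-1}.
\end{equation}
\end{theorem}
\seeproof{app:limit}

The numbers $-1/\lambda_i$ are relaxation times. A trace computation shows that all $m+n$ of them add up to at least $\tr H^{-1}$. That alone would leave room for a wide discriminator to spread this total over many modes. Inequality \eqref{eq:sum} rules this out, since $2m$ modes always carry the full amount. It also shows that $\alpha=2\hb$ forces these $2m$ eigenvalues to equal $-2\hb$.

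To attain the limit we split $H^{-1}$ into two triangular halves.

\begin{lemma}\label{lem:split}
Every positive semidefinite $X\in\R^{d\times d}$ can be written as $X=Z+Z^T$, where $Z$ is real, all eigenvalues of $Z$ equal $\tr X/(2d)$, and $\|Z\|\le\tr X$.
\end{lemma}
\seeproof{app:split}

\begin{theorem}\label{thm:attain}
Write $H^{-1}=Z+Z^T$ as in Lemma \ref{lem:split}. If $r_1,\dots,r_m\in\cF$, then for the \emph{critical design}
\[
D_\theta(x)=\theta^TZ^{-T}H^{-1}r(x),\qquad n=m,\qquad R=0,
\]
every eigenvalue of $A$ equals $-2\hb$. Thus $\zeta=0$, $\tau=1$, $\alpha=2\hb$ and $\rho=|1-2\eta\hb|$. Whether or not the $r_i$ lie in $\cF$, the supremum of $\alpha$ over all designs is exactly $2\hb$.
\end{theorem}
\seeproof{app:attain}

For the vanilla GAN in the Fisher case, the optimal rate is therefore $m/\tr F^{-1}$, the harmonic mean of the Fisher eigenvalues. The ratio $2\hb/\hm$ to the baseline lies between $2$ and $2m$. The factor $2$ comes from critical damping. The rest comes from the nonsymmetric matrix $Z$, which couples poorly identified directions of the generator to well identified ones.

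\subsection{THE OPTIMAL NUMBER OF ITERATIONS}

The critical Jacobian is not normal, so its eigenvalues describe only the late part of training. The next theorem accounts for the whole run.

\begin{theorem}\label{thm:iter}
Let $0<\epsilon\le\frac12$ and $0<\eta\le1/(8\hb)$. The minimum $N^*(\epsilon)$ of $N(\epsilon)$ over all designs satisfies
\[
\frac1\eta\max\left\{\frac1{40\,\hm},\ \frac{3\log(1/\epsilon)}{8\,\hb}\right\}
\ \le\ N^*(\epsilon)\ \le\
\left\lceil\frac1\eta\left(\frac{17}{\hm}+\frac{3\log(1/\epsilon)}{\hb}\right)\right\rceil .
\]
The upper bound is achieved with $n=m$ and $R=0$.
\end{theorem}
\seeproof{app:iter}

A fully trained discriminator pays about $1/(\eta\hm)$ iterations for each halving of the error. The best discriminator pays this amount only once, and no discriminator avoids paying it once.

The theorem also shows that removing the two factors does not guarantee a short run. In Theorem \ref{thm:example}(b) with $\eta=1/(8\hb)$, we have $\zeta=0$, $\tau=1$ and $\rho=\frac34$, and yet $N(\frac12)\ge(m+1)/10$.

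\subsection{THE PRICE OF A WELL-CONDITIONED INTERACTION}

\citet{nie} ask for a well-conditioned $P^TP$ under both SimGD and JARE. For SimGD we can say what this requirement costs.

\begin{theorem}\label{thm:cond}
For $\kappa\ge1$, let $\alpha^*(\kappa)$ be the supremum of $\alpha$ over designs with $\cond(P^TP)\le\kappa^2$. Then $\alpha^*(1)=2\hm$, and
\[
\tfrac1{12}\min\{\hb,\ \kappa\hm\}\ \le\ \alpha^*(\kappa)\ \le\ 2\min\{\hb,\ \kappa\hm\}.
\]
\end{theorem}
\seeproof{app:cond}

So the ill-conditioning in Theorem \ref{thm:example}(b) is unavoidable. In that example, any design within a constant factor of the optimal rate has $\cond(P^TP)=\Omega(m^2)$. Table \ref{tab} collects the results.

\begin{table}[t]
\centering
\begin{tabular}{l|c}
\hline
Discriminators allowed & Best local rate\\
\hline
Trained to optimality & $\hm$\\
$\cond(P^TP)=1$ & $2\hm$\\
$\cond(P^TP)\le\kappa^2$ & $\Theta(\min\{\hb,\kappa\hm\})$\\
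All, of any size & $2\hb$\\
\hline
\end{tabular}
\caption{The best rate for a given generator under different restrictions on the discriminator.}\label{tab}
\end{table}

\section{JACOBIAN REGULARIZATION}\label{sec:reg}

A regularization matrix $\Gamma$ replaces $A$ by $\Gamma A$. JARE uses $\Gamma=\left[\begin{smallmatrix}I&-\gamma P\\\gamma P^T&I\end{smallmatrix}\right]$, and consensus optimization \citep{mescheder17} uses $\Gamma=I-\gamma A^T$. JARE is not bound by Theorem \ref{thm:limit}, because it moves the generator with the larger step size $\eta\gamma$. Indeed, even $\Gamma=2I$ doubles every rate. Larger steps also amplify minibatch noise, so we compare methods at an equal noise level.

We work in the Fisher case, with independent batches of $b$ real and $b$ generated samples. At the equilibrium, the generator's gradient vanishes for every sample. The discriminator's gradient has mean zero and covariance $V=\frac2b\,g_2'(0)^2\Cov(\psi)$. We use the standard additive-noise linearization
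\begin{equation}\label{eq:noisy}
w^{(k+1)}=w^{(k)}+\eta\,\Gamma\left(Aw^{(k)}+\begin{bmatrix}0\\\xi^{(k)}\end{bmatrix}\right),
\end{equation}
where $\Gamma$ is a fixed matrix and the $\xi^{(k)}$ are independent with mean zero and covariance $V$. Let $\rho_\Gamma$ be the spectral radius of $I+\eta\Gamma A$. If $\rho_\Gamma<1$, then \eqref{eq:noisy} has a stationary covariance $\Sigma$. We call $\nu\triangleq\|\Sigma_{\phi\phi}\|$ the \emph{noise floor} of the generator.

\begin{theorem}\label{thm:noise}
For every design, every $\eta>0$ and every matrix $\Gamma$ with $\rho_\Gamma<1$,
\begin{equation}\label{eq:tradeoff}
\frac{1-\rho_\Gamma}{1+\rho_\Gamma}\ \le\ \frac{(m+n)\,b\,\nu}{2\tr F^{-1}} .
\end{equation}
This bound is sharp in two senses.
\begin{itemize}
\item[(a)] The critical design with $\Gamma=I$ has $\Sigma=\frac{c\eta}bI+O(\eta^2)$, and the ratio of the two sides of \eqref{eq:tradeoff} tends to $1$ as $\eta\to0$.
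\item[(b)] Suppose $\cF$ is infinite-dimensional in $L^2(P_r)$. Fix $n\ge m$ and $\nu>0$ such that the right side of \eqref{eq:tradeoff} is at most $1$. Then some designs of size $n$ and matrices $\Gamma$ have noise floor $\nu$ and come arbitrarily close to equality.
\end{itemize}
\end{theorem}
\seeproof{app:noise}

JARE's requirement that $P^TP$ be well-conditioned gives $n\le m$, and $\rho_\Gamma<1$ gives $n\ge m$. At this size, part (a) shows that no combination of discriminator and regularizer improves on plain SimGD with the critical design, to leading order in the noise floor. For $n>m$, a general $\Gamma$ gains at most the factor $(m+n)/(2m)$.

As an illustration, run JARE on the example of \citet{nie} and let $\gamma\to\infty$ with $\delta=\eta\gamma/4\le1$ fixed. In the limit, $\theta$ receives no noise, $\rho_\Gamma=1-\delta$, and $\phi$ receives noise of covariance $2\delta^2\sigma^2I/b$ per step. Hence $\nu=2\delta\sigma^2/(b(2-\delta))$, and the left side of \eqref{eq:tradeoff} is exactly half of the right side.

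\section{DISCUSSION AND CONCLUSIONS}

We determined the best local rate that a choice of discriminator can give to SimGD, and the best iteration count up to constants. The Phase Factor and the Conditioning Factor both disappear at the critical design, as the analysis of \citet{nie} would suggest. A change of features is enough to reach this point, although it may require an ill-conditioned interaction. The remaining cost is set by the generator's information matrix.

The results have limits. They concern linearized dynamics at an equilibrium where the generator matches the data, and we report no experiments. Outside location models, the critical design depends on the equilibrium through $r$ and $H$. Its eigenvalue is defective and therefore sensitive to errors in $H$, so the design is a benchmark rather than a training recipe. Theorem \ref{thm:limit} does not cover momentum. For $n>m$, Theorem \ref{thm:noise} is sharp over all regularization matrices, but we do not know whether JARE itself can use the additional parameters.

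\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\noindent Throughout the appendix, $\phi$ and $\theta$ denote displacements from the equilibrium.

\section{Proofs in Section \ref{sec:back}}

\subsection{Proof of Lemma \ref{lem:rules}}\label{app:rules}

(a) With a preconditioner $U\succ0$, the updates are $\phi^+=\phi-\eta P\theta$ and $\theta^+=\theta+\eta U(P^T\phi-M\theta)$. In the variable $U^{-1/2}\theta$, this is SimGD with blocks $PU^{1/2}$ and $U^{1/2}MU^{1/2}$. These belong to the design with features $U^{1/2}\psi$ and penalty $U^{1/2}RU^{1/2}$.

(b) Regularizing the discriminator by $\frac\gamma2$ times the squared norm of the generator's gradient adds $-\eta\gamma P^TP\theta$ to $\theta^+$. This replaces $R$ by $R+\gamma P^TP$. Regularizing the generator in the same way gives $\phi^+=\phi-\eta P\theta-\eta\gamma P(P^T\phi-M\theta)$. With $\tilde\phi=\phi+\gamma P\theta$, the updates become
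\[
\tilde\phi^+=\tilde\phi-\eta P\theta,\qquad\theta^+=\theta+\eta\big(P^T\tilde\phi-(M+\gamma P^TP)\theta\big),
\]
which is the same design.

(c) After the generator step $\phi^+=\phi-\eta P\theta$, a run of $j$ discriminator steps gives
\[
\theta^+=\theta+\eta U(P^T\phi^+-M\theta),\qquad U=\frac{\eta_D}\eta\sum_{i=0}^{j-1}(I-\eta_DM)^i .
\]
The eigenvalues of $I-\eta_DM$ lie in $(-1,1]$, so $U\succ0$. Substituting for $\phi^+$ gives case (a) with $R+\eta P^TP$ in place of $R$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:CR}}\label{app:CR}

Since $P_{ij}=\langle r_i,\psi_j\rangle$, the Gram matrix of $(r,\psi)$ is $\left[\begin{smallmatrix}H&P\\P^T&M-R\end{smallmatrix}\right]$. It is positive semidefinite, and its Schur complement gives $M\succeq M-R\succeq P^TH^{-1}P$.

For $\psi=P^TH^{-1}r$, the interaction block is $HH^{-1}P=P$ and the Gram matrix is $P^TH^{-1}P$. For the last claim, choose $\tilde r_j\in\cF$ tending to $r_j$, and put $\tilde H_{ij}=\langle r_i,\tilde r_j\rangle$. Then $\tilde H\to H$. The features $P^T\tilde H^{-T}\tilde r$ have interaction block $P$, and they converge to $P^TH^{-1}r$. \hfill$\square$

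\section{Proofs in Section \ref{sec:simple}}

\subsection{Proof of Lemma \ref{lem:match}}\label{app:match}

Direct multiplication gives the similarity
\[
\begin{bmatrix}I&0\\-I&I\end{bmatrix}
\begin{bmatrix}0&-P\\P^T&-P-P^T\end{bmatrix}
\begin{bmatrix}I&0\\I&I\end{bmatrix}
=\begin{bmatrix}-P&-P\\0&-P^T\end{bmatrix},
\]
and $P^T$ has the same eigenvalues as $P$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:example}}\label{app:example}

By \eqref{eq:A}, features $\psi=Wy$ have $P=-\frac12W^T$ and $M=\frac12WSW^T$.

(a) Here $P=\sigma^{-2}I$ and $M=2\sigma^{-2}I=P+P^T$. Apply Lemma \ref{lem:match}.

(b) Let $K$ have ones on the first superdiagonal and zeros elsewhere. Then $W=-\sigma^{-2}(I-K^T)$ and $P=(I-K)/(2\sigma^2)$. Since $(I-K^T)\mathbf 1=e_1$ and $K^TK=I-e_1e_1^T$,
\[
M=\frac{(I-K^T)(I-K)+e_1e_1^T}{2\sigma^2}=\frac{2I-K-K^T}{2\sigma^2}=P+P^T .
\]
The matrix $P$ is triangular with diagonal $1/(2\sigma^2)$, so Lemma \ref{lem:match} gives the eigenvalues. Also $\hm=1/(2\|S\|)=1/(2\sigma^2(m+1))$.

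The eigenvalues of $2I-K-K^T$ are $4\sin^2\frac{j\pi}{2m+2}$ for $j=1,\dots,m$, so $\cond(Q)=\cot^2\frac\pi{2m+2}$. Finally, $1\le\|I-K\|\le2$, and $(I-K)^{-1}$ is the upper triangular matrix of ones, whose norm lies in $[m/2,m]$. Hence $\cond(P^TP)=\Theta(m^2)$. \hfill$\square$

\section{Proofs in Section \ref{sec:general}}

\subsection{Proof of Theorem \ref{thm:limit}}\label{app:limit}

We use only that $M$ is symmetric and $M\succeq P^TH^{-1}P$. In the first two steps, $A$ is assumed invertible.

\paragraph{Step 1: the inverse Jacobian.}
Put $C=-A^{-1}$ and $J=\diag(I_m,-I_n)$. The matrix $JA$ is symmetric, hence so is $JC$. Therefore
\begin{equation}\label{eq:C}
C=\begin{bmatrix}X&Y\\-Y^T&W\end{bmatrix}
\end{equation}
with $X$ and $W$ symmetric. The upper left block of $AC=-I$ reads $PY^T=-I$. So $P$ has rank $m$, and $n\ge m$. From $A+A^T=-2\diag(0,M)$ we get
\[
\diag(X,W)=\tfrac12(C+C^T)=C^T\diag(0,M)\,C .
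\]
Consequently
\begin{equation}\label{eq:X}
W\succeq0,\qquad X=YMY^T\succeq YP^TH^{-1}PY^T=H^{-1}.
\end{equation}

\paragraph{Step 2: $n-m$ real eigenvalues of $C$ have sum at most $\tr W$.}
For real $t$, consider the symmetric matrix
\[
L(t)=J(C-tI)=\begin{bmatrix}X-tI&Y\\Y^T&tI-W\end{bmatrix}.
\]
Its ordered eigenvalues $l_1(t)\ge\dots\ge l_{m+n}(t)$ are continuous in $t$. Let $0\le d_1\le\dots\le d_n$ be the eigenvalues of $W$, and fix $j\in\{m+1,\dots,n\}$.

For $t<0$, the matrix $L(t)$ is negative definite on the $n$-dimensional subspace $\{0\}\times\R^n$, so $l_j(t)<0$. For $t=d_j$, it is positive semidefinite on the $j$-dimensional subspace given by the first $j$ eigenvectors of $W$, so $l_j(d_j)\ge0$. Hence $l_j(t_j)=0$ for some $t_j\in[0,d_j]$.

If a value $t$ occurs $k$ times among $t_{m+1},\dots,t_n$, then $L(t)$ has nullity at least $k$. Thus $t$ is an eigenvalue of $C$ of multiplicity at least $k$. So the $t_j$ are $n-m$ eigenvalues of $C$, counted with multiplicity, and $\sum_jt_j\le\tr W$. By \eqref{eq:X}, the other $2m$ eigenvalues of $C$ have sum
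\[
\tr X+\tr W-\sum_jt_j\ \ge\ \tr H^{-1}.
\]
This is \eqref{eq:sum}. One of these eigenvalues has modulus at least $\tr H^{-1}/(2m)=1/(2\hb)$, so $A$ has an eigenvalue with $|\lambda|\le2\hb$. If $A$ is singular, the same conclusion holds with $\lambda=0$.

\paragraph{Step 3: the slow mode involves the generator.}
Let $\mathcal N\subseteq\R^n$ be the span of those eigenvectors of $M$ that lie in $\ker P$. The subspace $\R^m\times\mathcal N^\perp$ is invariant under $A$. The restriction of $A$ to it has the form \eqref{eq:A} and still satisfies $M\succeq P^TH^{-1}P$. By Step 2, the restriction has an eigenvalue with $|\lambda|\le2\hb$.

Suppose a corresponding eigenvector had the form $(0,\theta)$. Then $P\theta=0$ and $M\theta=-\lambda\theta$. So $\lambda$ would be real, and the real and imaginary parts of $\theta$ would lie in $\mathcal N\cap\mathcal N^\perp=\{0\}$. This is impossible.

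Finally, $\alpha\le|\lambda|\le2\hb$ and $\rho\ge|1+\eta\lambda|\ge1-2\eta\hb$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:split}}\label{app:split}

The number $\tr X/d$ lies between the extreme eigenvalues of $X$, so some unit vector $e$ has $e^TXe=\tr X/d$. The compression of $X$ to $e^\perp$ has the same mean eigenvalue. By induction, there is an orthonormal basis in which every diagonal entry of $X$ equals $\tr X/d$.

In this basis, let $Z$ be the strictly upper triangular part of $X$ plus half of its diagonal. Then $Z+Z^T=X$, and $Z$ is triangular with constant diagonal $\tr X/(2d)$. Also $\|Z\|\le\|Z\|_F\le\|X\|_F\le\tr X$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:attain}}\label{app:attain}

All eigenvalues of $Z$ equal $1/(2\hb)$. By Lemma \ref{lem:CR}, the critical design has $P=Z^{-1}$ and
\[
M=Z^{-T}(Z+Z^T)Z^{-1}=P^T+P .
\]
By Lemma \ref{lem:match}, every eigenvalue of $A$ equals $-2\hb$. If some $r_i\notin\cF$, the last part of Lemma \ref{lem:CR} and the continuity of eigenvalues give designs with $\alpha\to2\hb$. Theorem \ref{thm:limit} shows that this value is the supremum. \hfill$\square$

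\subsection{Proof of Theorem \ref{thm:iter}}\label{app:iter}

\paragraph{Lower bound.}
Fix a design, put $T=I+\eta A$, and suppose $\|T^N\|\le\epsilon$. Theorem \ref{thm:limit} gives $(1-2\eta\hb)^N\le\rho^N\le\epsilon$. Since $-\log(1-x)\le\frac43x$ on $[0,\frac14]$, we get $N\ge3\log(1/\epsilon)/(8\eta\hb)$.

For the other term we bound $\|(I-T)^{-1}\|$ in terms of $N$. The intermediate powers of $T$ may be large, so we cannot simply add their norms. Consider instead the matrix polynomial
\[
\Pi(\chi)=\sum_{k=0}^{N-1}\chi^{k+1}T^k,\qquad\text{which satisfies}\qquad(\chi^{-1}I-T)\,\Pi(\chi)=I-\chi^NT^N .
\]
Let $\chi$ lie on the circle $|\chi-\frac12|=\varrho$, where $4\varrho^2=N/(N+1)$. Then $|\chi|<1$ and
\[
\re\chi^{-1}-1=\frac{\frac14-\varrho^2}{|\chi|^2}\ge\frac1{4(N+1)} .
\]
Because $T+T^T\preceq2I$, this gives $\|(\chi^{-1}I-T)^{-1}\|\le4(N+1)$. As $\epsilon\le\frac12$, we obtain $\|\Pi(\chi)\|\le6(N+1)$ on the circle.

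The function $\Pi(\chi)/(\chi-\frac12)^N$ is analytic outside the circle, including at infinity. The maximum principle gives
\[
\|\Pi(1)\|\le(2\varrho)^{-N}\,6(N+1)\le6\sqrt e\,(N+1).
\]
Now $(I-T)^{-1}=\Pi(1)(I-T^N)^{-1}$, so $\|(I-T)^{-1}\|\le12\sqrt e\,(N+1)\le40N$. On the other hand, $(I-T)^{-1}=C/\eta$, and $\|C\|\ge\|X\|\ge1/\hm$ by \eqref{eq:X}. Hence $N\ge1/(40\eta\hm)$.

\paragraph{Upper bound: grouping the eigenvalues.}
Work in an orthonormal eigenbasis of $H^{-1}$, with eigenvalues $q_1\ge\dots\ge q_m$ and total $q$. Thus $q_1=1/\hm$ and $q/m=1/\hb$. We partition the indices into groups $\mathcal I$ whose sums $q(\mathcal I)$ satisfy
\begin{equation}\label{eq:groups}
q(\mathcal I)\le\frac5{\hm},\qquad\frac1{4\hb}\le\frac{q(\mathcal I)}{|\mathcal I|}\le\frac3{\hb} .
\end{equation}
If $q<4q_1$, one group suffices. Otherwise let $p=\lfloor q/(2q_1)\rfloor$, so that $p\le m$ and $2q_1\le q/p\le4q_1$. Group the indices by their residue modulo $p$. Since the $q_i$ decrease, any two group sums differ by at most $q_1$, so each is within $q_1$ of $q/p$. Each sum is therefore at most $5q_1$ and lies in $[q/(2p),3q/(2p)]$. Each group size lies in $[m/(2p),2m/p]$. This proves \eqref{eq:groups}.

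Apply Lemma \ref{lem:split} to the diagonal block of $H^{-1}$ on each group, and let $Z_0$ be the direct sum of the resulting matrices. Use the design of Lemma \ref{lem:CR} with $P=Z_0^{-1}$ and $R=0$. Then $A$ is an orthogonal direct sum of blocks, one for each group.

\paragraph{Upper bound: one group.}
Let $A_{\mathcal I}$ be the block of a group of size $g$. It has dimension $2g$ and satisfies $A_{\mathcal I}+A_{\mathcal I}^T\preceq0$. As in Appendix \ref{app:attain}, its only eigenvalue is $-\beta$, where $\beta=2g/q(\mathcal I)$. Put $\delta=\eta\beta$. By \eqref{eq:groups}, $\delta\le8\eta\hb\le1$.

The Cayley transform $K=(\beta I+A_{\mathcal I})(\beta I-A_{\mathcal I})^{-1}$ satisfies $\|K\|\le1$ and $K^{2g}=0$. Solving for $A_{\mathcal I}$ gives
\[
I+\eta A_{\mathcal I}=\varphi(K),\qquad\varphi(\chi)=1-\delta+\frac{2\delta\chi}{1+\chi} .
\]
On $|\chi|=\frac15$ we have $|\varphi(\chi)|\le1-\delta/2$. By Cauchy's estimate, the $j$-th Taylor coefficient of $\varphi^k$ has modulus at most $5^j(1-\delta/2)^k$. Summing over $j<2g$ gives
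\[
\|(I+\eta A_{\mathcal I})^k\|\le\tfrac14\,25^g\,e^{-\delta k/2}.
\]
This is at most $\epsilon/4$ as soon as
\[
\eta k\ \ge\ q(\mathcal I)\log25+\frac{q(\mathcal I)}g\log\frac1\epsilon .
\]
By \eqref{eq:groups} and $5\log25<17$, the value of $k$ in the theorem suffices for every group. If some $r_i\notin\cF$, close enough features from Lemma \ref{lem:CR} still give $\|T^k\|\le\epsilon$ at this $k$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:cond}}\label{app:cond}

\paragraph{Upper bound.}
In view of Theorem \ref{thm:limit}, it is enough to show $\alpha\le2\kappa\hm$ when $\alpha>0$. In that case $A$ is invertible, so $n\ge m$. Since $P^TP$ is invertible, $n=m$. In \eqref{eq:C}, the identity $AC=-I$ now gives $Y=-P^{-T}$ and $W=0$. Moreover $(\det P)^2=|\det A|\ge\alpha^{2m}$, so $\|P\|\ge\alpha$ and $\|Y\|\le\kappa/\alpha$.

Suppose that $t_0\triangleq\|X\|/2>\kappa/\alpha$. We have
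\[
\det(tI-C)=\det(t^2I-tX+YY^T).
\]
The symmetric matrix on the right is positive definite for large $t$. At $t=t_0$, its quadratic form on a top unit eigenvector of $X$ is at most $-t_0^2+\|Y\|^2<0$. So it is singular at some $t>t_0>1/\alpha$. Then $A$ has the eigenvalue $-1/t>-\alpha$, a contradiction. By \eqref{eq:X}, we conclude that $1/\hm\le\|X\|\le2\kappa/\alpha$.

\paragraph{Lower bound.}
Let $Z$ be any real matrix with $Z+Z^T\succeq H^{-1}$. Take the features of Lemma \ref{lem:CR} for $P=Z^{-1}$, and the penalty $R=P^T(Z+Z^T-H^{-1})P$. Then $M=P+P^T$, so the eigenvalues of $A$ are those of $-Z^{-1}$. If some $r_i\notin\cF$, we approximate while keeping $P$ fixed, which suffices for the supremum.

The choice $Z=I/(2\hm)$ gives $\cond(P^TP)=1$ and $\alpha=2\hm$. This proves $\alpha^*(1)=2\hm$ and settles all $\kappa<2$.

For $\kappa\ge2$, take $Z=Z_0+tI$, with $Z_0$ from Appendix \ref{app:iter} and $t=10/(\kappa\hm)$. By Lemma \ref{lem:split} and \eqref{eq:groups}, $\|Z_0\|\le5/\hm$ and the eigenvalues of $Z_0$ lie in $(0,3/(2\hb)]$. Since $Z+Z^T\succeq2tI$, the smallest singular value of $Z$ is at least $t$. Therefore $\cond(P)=\cond(Z)\le1+\kappa/2\le\kappa$, and
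\[
\alpha\ \ge\ \left(\frac3{2\hb}+\frac{10}{\kappa\hm}\right)^{-1}\ \ge\ \tfrac1{12}\min\{\hb,\kappa\hm\},
\]
as claimed. \hfill$\square$

\section{Proof in Section \ref{sec:reg}}

\subsection{Proof of Theorem \ref{thm:noise}}\label{app:noise}

\paragraph{The inequality.}
Put $T=I+\eta\Gamma A$. Since $\rho_\Gamma<1$, both $I-T$ and $A$ are invertible. Define
\[
\Omega=A^{-1}\diag(0,V)A^{-T},\qquad U=(I-T)^{-1}-\tfrac12I .
\]
The stationary covariance is the unique solution of $\Sigma=T\Sigma T^T+(I-T)\Omega(I-T)^T$. Multiplying by $(I-T)^{-1}$ on the left and by its transpose on the right gives the equivalent equation
\begin{equation}\label{eq:lyap}
U\Sigma+\Sigma U^T=\Omega .
\end{equation}

The covariance matrix of $(s,\psi)$ is positive semidefinite, and $P=g_2'(0)\E[s\psi^T]$. A Schur complement gives $V\succeq\frac2bP^TF^{-1}P$. Since $\diag(0,P^TF^{-1}P)=A\diag(F^{-1},0)A^T$, it follows that
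\[
\Omega\succeq\tfrac2b\diag(F^{-1},0).
\]

Suppose first that $\Sigma\succ0$. Then $(\Sigma^{-1})_{\phi\phi}\succeq(\Sigma_{\phi\phi})^{-1}\succeq I/\nu$. Let $\mu_1,\dots,\mu_{m+n}$ be the eigenvalues of $T$. Using \eqref{eq:lyap},
\[
\frac{2\tr F^{-1}}{b\nu}\ \le\ \tr(\Sigma^{-1}\Omega)=2\tr U=\sum_{i=1}^{m+n}\frac{1+\mu_i}{1-\mu_i}\ \le\ (m+n)\frac{1+\rho_\Gamma}{1-\rho_\Gamma}.
\]
This is \eqref{eq:tradeoff}. If $\Sigma$ is singular, replace $\Omega$ by $\Omega+\delta I$. The new solution of \eqref{eq:lyap} is positive definite, obeys the same bound, and tends to $\Sigma$ as $\delta\to0$.

\paragraph{Part (a).}
The critical features are linear in $s$, so they have mean zero and $V=\frac{2c}bM$. With $\Gamma=I$, the stationary equation becomes
\[
A\Sigma+\Sigma A^T+\eta A\Sigma A^T=-\eta\diag(0,V)=\frac{c\eta}b(A+A^T).
\]
All eigenvalues of $A$ are negative, so the map $\Sigma\mapsto A\Sigma+\Sigma A^T$ is invertible. Hence $\Sigma=\frac{c\eta}bI+O(\eta^2)$. The right side of \eqref{eq:tradeoff} is then $\eta cm/\tr F^{-1}+O(\eta^2)=\eta\hb+O(\eta^2)$. By Theorem \ref{thm:attain}, the left side is $\eta\hb/(1-\eta\hb)$ for small $\eta$.

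\paragraph{Part (b).}
Add to the critical design $n-m$ features that are orthogonal in $L^2(P_r)$ to the constants and to the scores, and that have Gram matrix $tI$. The Jacobian is then the direct sum of the critical Jacobian and $-tI$. Again $V=\frac{2c}bM$, so $\Omega=-\frac cb(A^{-1}+A^{-T})$ and
\[
\tr\Omega=\frac2b\tr F^{-1}+\frac{2c(n-m)}{bt} .
\]

By Lemma \ref{lem:split}, write $\Omega/\nu=U+U^T$, where the only eigenvalue of $U$ is $\tr\Omega/(2\nu(m+n))$. The hypothesis on $\nu$ makes this number at least $\frac12$. Set
\[
T=I-(U+\tfrac12I)^{-1},\qquad\Gamma=(T-I)(\eta A)^{-1}.
\]
Then $T$ has a single eigenvalue $\rho_\Gamma\in[0,1)$, and $\Sigma=\nu I$ solves \eqref{eq:lyap}. Finally,
\[
\frac{1-\rho_\Gamma}{1+\rho_\Gamma}=\frac{(m+n)\,\nu}{\tr\Omega},
\]
which tends to the right side of \eqref{eq:tradeoff} as $t\to\infty$. \hfill$\square$

\end{document}
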